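# The Sign and Size of Redundancy in the Logarithmic Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Down and Mediano separate the Dyadic and Triadic systems by measuring a set $R_2$ of logarithmic atoms, generated by the pairs of outcomes on which every variable differs. For two variables its measure is the mutual information, but in general it can be negative. We ask which alphabet sizes guarantee a non-negative value, and we answer this completely. For finite alphabets with at least two symbols each, the measure is non-negative for every joint distribution if and only if there are at most two variables or all of the variables are binary. The binary case is a new entropy inequality in arbitrarily many variables, and we determine when it is an equality. For three variables we give an exact formula. It shows that, on alphabets of size $q$, the least and greatest values are asymptotic to $-q^3\log(32/27)$ and $q\log(64/27)$. As an application, $n$ independent copies of the Dyadic system have value zero, while $n$ copies of the Triadic system have value $2^n-1$ bits, although their joint entropy is only $3n$ bits.

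## I. Introduction

### A. Background

The logarithmic decomposition of Down and Mediano [2] refines Yeung's $I$-measure [9] by assigning a signed amount of entropy to each set of two or more outcomes. Its principal application concerns the Dyadic and Triadic systems of James and Crutchfield [5], which have the same $I$-diagram. Inside the region representing co-information, one keeps the atoms of degree two and everything above them. The resulting set $R_2$ has measure zero for the first system and one bit for the second.

This suggests a multivariate mutual information from which synergy has been removed. However, $R_2$ contains atoms of both signs, and its measure is the result of extensive cancellation. Down and Mediano remark that negative values occur and seem uncommon [2, section I-B]. We ask whether the alphabets alone can rule them out, and how far the measure can stray from the scale of the entropy.

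### B. Relation to fixed-sign quantities and other inequalities

The closest earlier work is the sequel [3], which studies upward-closed sets of atoms, called ideals. It shows that mutual information is the measure of an ideal generated in degree two. It also certifies signs by writing measures as sums of terms of known sign, starting from ideals with one generator. Such sums cannot give the inequality proved here (remark 6). We know of no earlier general sign theorem for $R_2$ beyond two variables, nor of any determination of its range.

Our starting point is an integral for the measure of an atom. It is an instance of Frullani's formula and is closely related to Li's description of the decomposition through Poisson processes [6].

One part of our argument follows Haagerup's proof of the sharp Khintchine inequality [4] and Ball's proof of the cube slicing inequality [1]: a product is bounded by powers of its factors, provided that no factor has more than half of the total weight. Our comparison of level sets is in the spirit of Nazarov and Podkorytov [7]. In the classical problems a dominant factor is the easy case. Here that case contains a continuum of equalities and takes most of the work.

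### C. Main contributions

Section II recalls the construction. In section III we prove that, for any number of binary variables, the measure of $R_2$ lies between zero and the smallest marginal entropy. In section IV we compute it for three variables on arbitrary finite alphabets. Two fair bits and a uniform ternary variable, all independent, already give a negative value. This completes the classification of alphabet sizes (theorem 15), which is our main result. The same formula gives the asymptotic range for three variables and, in section V, the values on repeated Dyadic and Triadic systems.

The technical proofs are collected in the appendix.

## II. The measure of $R_2$

Let $X_1,\dots,X_r$ have finite alphabets. Let $\Omega$ be the product of these alphabets, and write $p_\omega$ and $p_T$ for the probabilities of an outcome and of a set of outcomes. Logarithms are natural, and $0\log 0=0$.

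We use the following from [2]. An **atom** is a set $S\subseteq\Omega$ with $|S|\ge2$. Its **degree** is $|S|$, and its measure is
$$\mu(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}p_T\log p_T .$$
Collections of atoms are measured by summation. The **content** $\Delta X$ consists of the atoms on which $X$ is not constant. The measure of $\Delta X_1\cap\dots\cap\Delta X_r$ is the co-information $I(X_1;\dots;X_r)$.

**Definition 1.** Two outcomes are **separated** if they differ in every coordinate. The set $R_2=R_2(\Delta X_1\cap\dots\cap\Delta X_r)$ of [2] consists of the atoms containing a separated pair. We write
$$\mathcal R(X_1;\dots;X_r)=\mu(R_2).$$

**Lemma 2.** For every atom $S$,
$$\mu(S)=\int_0^\infty\prod_{\omega\in S}\left(e^{-p_\omega t}-1\right)\frac{\mathrm dt}{t^2}.$$

*Proof.* Suppose that $x_k\ge0$ and $\sum c_k=\sum c_kx_k=0$. Integration by parts and Frullani's formula give
$$\int_0^\infty\sum_k c_ke^{-x_kt}\,\frac{\mathrm dt}{t^2}=\sum_{k:\,x_k>0}c_kx_k\int_0^\infty\frac{e^{-t}-e^{-x_kt}}{t}\,\mathrm dt=\sum_kc_kx_k\log x_k.\tag{1}$$
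The product vanishes to second order at $t=0$, so (1) applies to its expansion. ∎

In particular, atoms containing an outcome of probability zero contribute nothing.

**Remark 3.** For $r=1$ we have $\mathcal R=H(X_1)$. For $r=2$, a set with no separated pair lies in a single row or column, so $\mathcal R=I(X_1;X_2)$, as shown in [3].

## III. Binary variables

When $\Omega=\{0,1\}^r$, each outcome is separated only from its antipode. The outcomes therefore fall into $m=2^{r-1}$ pairs, with probabilities $(a_i,b_i)$. Put
$$f_{a,b}(t)=e^{-at}+e^{-bt}-1,\qquad f_i=f_{a_i,b_i},\qquad w_i=a_i+b_i,\qquad w=\sum_i w_i .$$
We call $w_i$ the **weight** of the pair. Summing the product in lemma 2 over all subsets of $\Omega$ gives $e^{-wt}$. Summing over subsets with at most one outcome from each pair gives $\prod_i f_i$. Hence $\mathcal R$ equals
$$h=\int_0^\infty\Big(e^{-wt}-\prod_{i=1}^m f_i(t)\Big)\frac{\mathrm dt}{t^2}.\tag{2}$$
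This expression is homogeneous of degree one, so we drop the requirement that $w=1$. We also discard pairs of weight zero.

**Theorem 4.** For any $m\ge1$ and any pairs $a_i,b_i\ge0$ of positive weight, $h\ge0$. Equality holds if and only if either $a_ib_i=0$ for all $i$, or $m=2$ and $a_1b_1=a_2b_2$.

The case $m=2$ is the non-negativity of mutual information for a $2\times2$ table.

**Corollary 5.** For any number of binary variables with any joint distribution,
$$0\le\mathcal R(X_1;\dots;X_r)\le\min_k H(X_k).$$

*Proof.* The lower bound is theorem 4. For the upper bound, let $a_i$ be the probability of the member of pair $i$ with $X_k=0$. By (1), $H(X_k)=\int_0^\infty(e^{-t}-f_{A,B})t^{-2}\,\mathrm dt$, where $A=\sum a_i$ and $B=\sum b_i$. It therefore suffices that
$$\prod_i(x_i+y_i-1)\ge\prod_ix_i+\prod_iy_i-1\qquad\text{for }x_i,y_i\in[0,1].$$
Both sides are affine in each variable, so we may check this at the vertices. If all $x_i=1$ or all $y_i=1$, the sides agree. Otherwise the right side is $-1$. ∎

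**Remark 6.** The ideal generated by one atom has non-zero measure exactly when all outcomes of that atom have positive probability [3]. If $h$ were a positive combination of the absolute measures of such ideals, its vanishing would depend only on the support. The equality $a_1b_1=a_2b_2$ shows that it does not.

### A. Powers of one pair

The following lemma will settle theorem 4 when no pair has more than half of the weight.

**Lemma 7.** For real $\kappa\ge2$ and $a,b\ge0$,
$$J_\kappa(a,b):=\int_0^\infty\left(e^{-\kappa(a+b)t}-|f_{a,b}(t)|^\kappa\right)\frac{\mathrm dt}{t^2}\ge0 .$$
The inequality is strict if $\kappa>2$ and $ab>0$.

### B. Merging pairs

When one pair is dominant, we compare all of the others with a single substitute.

**Definition 8.** Given $n\ge1$ pairs $0\le a_j\le b_j$ of positive weight, put $v_j=a_jb_j$, $V=\sum v_j$ and $W=\sum w_j$. Their **merger** is the pair $0\le c\le d$ with
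$$c+d=W,\qquad cd=V.$$
It exists because $V\le W^2/4$. Their **defect** is the function
$$D=\prod_{j=1}^n f_j-f_{c,d}.$$

The choice of $c$ and $d$ makes $D$ vanish to third order at zero.

In the next two lemmas we assume that all $a_j>0$. Each $f_j$ then decreases from $1$ to $-1$ and has a single zero $t_j$. We order the pairs so that $t_1\le\dots\le t_n$, and we set $t_3=\infty$ if $n\le2$.

**Lemma 9 (The defect before the third zero).** We have $d\ge\max_j b_j$ and $t_3>3/d$. Moreover, $D(t)=t^3N(t)+E(t)$, where

1. $N(t)e^{3dt/4}$ is non-decreasing on $[0,\infty)$, with $N(0)=\frac12\sum_jv_j(W-w_j)\ge0$;
2. $0\le E(t)\le t^4\sum_{i<j}v_iv_j$ for $0\le t\le t_3$.

In particular, $D(t)\ge0$ for $t\le t_3$.

After the third zero the defect can be negative. Its partial integrals cannot.

**Lemma 10 (Partial integrals of the defect).** If $0\le s\le t_3$ and $s\le T<\infty$, then $\int_s^TD\,\mathrm dt\ge0$.

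These lemmas give the three inequalities that we need. Here $a_j=0$ is again allowed.

**Proposition 11.** For every $a>0$ and $b\ge d$, the integral $\int_0^\infty k(t)D(t)\,t^{-2}\,\mathrm dt$ is non-negative for each of
$$k(t)=te^{-at},\qquad k(t)=1-(1+at)e^{-at},\qquad k(t)=(bt-1)e^{-bt}.$$

### C. Proof of the inequality

*Proof of theorem 4.* For $m=1$ the integrand in (2) is $(1-e^{-a_1t})(1-e^{-b_1t})t^{-2}$, and the claim is clear. If all $a_ib_i=0$, the integrand vanishes for any $m$.

*Two pairs.* For pairs $(a,b)$ and $(c,d)$, equation (1) gives the value
$$h_2=a\iota_a+b\iota_b+c\iota_c+d\iota_d,\qquad \iota_a=\log\frac{aw}{(a+c)(a+d)},\quad \iota_c=\log\frac{cw}{(c+a)(c+b)},$$
with $\iota_b,\iota_d$ defined symmetrically and terms of zero mass omitted. This is $w$ times the mutual information of the table with diagonals $(a,b)/w$ and $(c,d)/w$. The theorem follows for $m=2$.

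We record three further facts. First, $\partial_ah_2=\iota_a$ and $\partial_bh_2=\iota_b$. Second, $\iota_a>0$ when $ab>cd$, because $(a+c)(a+d)=aw-(ab-cd)$. Third,
$$h_2+b\,\partial_bh_2-a\,\partial_ah_2=(b\iota_b+c\iota_c)+(b\iota_b+d\iota_d)\ge0.\tag{3}$$
Indeed, $(b+c)(b+d)/w+(c+a)(c+b)/w=b+c$, so the first bracket is non-negative by the log-sum inequality. The second is symmetric.

*No dominant pair.* Suppose that $\theta_i=w_i/w\le\frac12$ for all $i$. The weighted arithmetic–geometric mean inequality gives $\prod f_i\le\sum\theta_i|f_i|^{1/\theta_i}$. By lemma 7,
$$h\ge\sum_i\theta_i\,J_{1/\theta_i}(a_i,b_i)\ge0 .$$
Suppose that $h=0$ and some $a_ib_i>0$. The functions $|f_j|^{1/\theta_j}$ must all coincide. One of them has a zero, so all do, and every $a_jb_j$ is positive. Strictness in lemma 7 then forces every $\theta_j=\frac12$, so $m=2$.

*A dominant pair.* Let the dominant pair be $a\le b$, and apply definition 8 to the other pairs, so that $a+b>W$. We hold the other pairs fixed and move $(a,b)$ to the line $a+b=W$, where the previous case applies. We have
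$$h(a,b)=h_2-\int_0^\infty f_{a,b}\,D\,\frac{\mathrm dt}{t^2},$$
where $h_2$ is formed from $(a,b)$ and the merger $(c,d)$.

If $ab>V$, proposition 11 gives
$$\partial_ah=\iota_a+\int_0^\infty te^{-at}D\,\frac{\mathrm dt}{t^2}>0 .$$
Decreasing $a$ until $ab=V$ or $a+b=W$ therefore strictly decreases $h$. It remains to treat $y:=ab\le V$ with $a+b>W$.

Let $b_0$ be the larger root of $x(W-x)=y$. Then $d\le b_0<b$. Along the curve $a=y/b$, for $b\ge d$, we have
$$\frac{\mathrm d}{\mathrm db}\big[b\,h(y/b,b)\big]=\big(h_2+b\,\partial_bh_2-a\,\partial_ah_2\big)+\int_0^\infty\Big[1-(1+at)e^{-at}+(bt-1)e^{-bt}\Big]D\,\frac{\mathrm dt}{t^2}.$$
The term $a\,\partial_ah_2$ is absent when $y=0$. The right side is non-negative by (3) and proposition 11. Thus
$$b\,h(a,b)\ge b_0\,h(y/b_0,b_0)\ge0,$$
since $y/b_0+b_0=W$. This last deformation preserves $m$ and every product $a_ib_i$, so the condition for equality is inherited from the previous case. ∎

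## IV. Larger alphabets

### A. An exact formula for three variables

For three variables we can list the atoms of the co-information that $R_2$ omits.

**Definition 12.** An **XOR set** is an atom of the form
$$\{(x',y,z),\,(x,y',z),\,(x,y,z'),\,(x',y',z')\},\qquad x\ne x',\ y\ne y',\ z\ne z'.$$
The $i$-th **arm** of an outcome $o\in\Omega$ consists of the outcomes that differ from $o$ in coordinate $i$ and in no other. We write $\alpha_o,\beta_o,\gamma_o$ for the probabilities of the three arms.

**Theorem 13.** For any three finite variables,
$$\mathcal R(X;Y;Z)=I(X;Y;Z)+\sum_{o\in\Omega}\int_0^\infty e^{-p_ot}(1-e^{-\alpha_ot})(1-e^{-\beta_ot})(1-e^{-\gamma_ot})\frac{\mathrm dt}{t^2}-\sum_{Q}\mu(Q),\tag{4}$$
where $Q$ runs over the XOR sets. The first sum includes outcomes $o$ of probability zero.

*Proof.* Let $S$ be an atom of $\Delta X\cap\Delta Y\cap\Delta Z$ outside $R_2$. Any two of its points agree in some coordinate, but no coordinate is constant on $S$.

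Some two points differ in two coordinates, since otherwise $S$ would lie on a line parallel to an axis. After relabelling, these points are $100$ and $010$. Another point has a non-zero third coordinate. To agree somewhere with each of the first two, it must begin with $00$ or $11$. Relabelling again, we may assume that $100,010,001\in S$.

If a point of $S$ has two non-zero coordinates, its remaining coordinate must be $1$. Applying this to each pair of its coordinates shows that the point is $111$. If $111\in S$, every other point must agree with it somewhere, so $S=\{100,010,001,111\}$ is an XOR set. Otherwise $S$ consists of a non-empty subset of each arm of $o=000$, possibly together with $o$. In that case $o$ is unique, being the only point within Hamming distance one of $100$, $010$ and $001$.

Conversely, every set of either kind lies in the triple intersection and outside $R_2$. For a fixed $o$, summing the product in lemma 2 over sets of the second kind gives
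$$e^{-p_ot}(e^{-\alpha_ot}-1)(e^{-\beta_ot}-1)(e^{-\gamma_ot}-1).$$
Subtracting both kinds of atom from the co-information gives (4). ∎

We shall use two values given by (1):
$$\int_0^\infty(1-e^{-xt})^3\frac{\mathrm dt}{t^2}=x\log\frac{64}{27},\qquad\int_0^\infty(1-e^{-xt})^4\frac{\mathrm dt}{t^2}=4x\log\frac{32}{27}.\tag{5}$$

**Example 14.** Three independent fair bits have zero co-information and two XOR sets. Equation (4) gives
$$\mathcal R=(9\log3-14\log2)-\log\frac{32}{27}=\log\frac{3^{12}}{2^{19}}\approx0.0136 .$$
Corollary 5 thus contains the narrow inequality $3^{12}\ge2^{19}$, whose ratio is the Pythagorean comma.

Now replace one bit with an independent uniform ternary variable. There are twelve outcomes and six XOR sets, and
$$\mathcal R=\int_0^\infty e^{-t}(1-e^{-t})^2(1-e^{-2t})\frac{\mathrm dt}{t^2}-2\log\frac{32}{27}=\log\frac{2^{12}}{5^5}-2\log\frac{32}{27}=\log\frac{2916}{3125}<0 .$$

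### B. Classification of alphabet sizes

**Theorem 15.** Fix alphabet sizes $q_1,\dots,q_r\ge2$. Then $\mathcal R(X_1;\dots;X_r)\ge0$ for every joint distribution if and only if $r\le2$ or $q_1=\dots=q_r=2$. In all other cases, some distribution of full support has $\mathcal R<0$.

*Proof.* Sufficiency is remark 3 and corollary 5. Otherwise $r\ge3$, and we may assume that $q_3\ge3$. Take $X_1,X_2,X_3$ from the second part of example 14, and let all remaining variables be copies of $X_1$. The separated pairs in the support are unchanged, so $\mathcal R=\log(2916/3125)$. By continuity, nearby distributions of full support also give negative values. ∎

### C. The range for three variables

**Theorem 16.** If $X,Y,Z$ have alphabets of size $q$, then
$$-(q-1)^3\log\frac{32}{27}-\log q\;\le\;\mathcal R(X;Y;Z)\;\le\;(q-1)\log\frac{64}{27}+\log q .$$
Independent uniform variables attain the lower bound to within $O(q)$.

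If $X,Y$ are independent and uniform on an abelian group of order $q$ with $k$ elements of order two, then
$$\mathcal R(X;Y;X+Y)=(q-1)\log\frac{64}{27}-k\log\frac{32}{27}-\log q.\tag{6}$$
In particular, cyclic groups attain the upper bound to within $O(\log q)$.

*Proof.* We have $|I(X;Y;Z)|\le\log q$, and both sums in (4) have non-negative terms.

By the arithmetic–geometric mean inequality and (5), the term indexed by $o$ is at most $\frac13(\alpha_o+\beta_o+\gamma_o)\log\frac{64}{27}$. Each of $\sum\alpha_o$, $\sum\beta_o$ and $\sum\gamma_o$ equals $q-1$, so the first sum is at most $(q-1)\log\frac{64}{27}$.

In the same way $\mu(Q)\le p_Q\log\frac{32}{27}$, with equality when the four probabilities agree. Each outcome lies in $(q-1)^3$ XOR sets. The second sum is therefore at most $(q-1)^3\log\frac{32}{27}$, with equality for the uniform distribution. This proves the bounds and the first attainment claim.

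For a group, the co-information is $-\log q$. Outcomes in the support have arms of probability zero. Each of the other $q^3-q^2$ outcomes has $p_o=0$ and $\alpha_o=\beta_o=\gamma_o=q^{-2}$, which gives the first term of (6).

An XOR set through a point of the support lies in the support exactly when all three alternative symbols are obtained by adding the same element of order two. Each point of the support therefore lies in $k$ such sets, and the second sum is $k\log\frac{32}{27}$. Cyclic groups have $k\le1$. ∎

## V. The Dyadic and Triadic systems

Let $A,B,C$ be independent and uniform on $\mathbb F_2^n$. Then $n$ independent copies of the two systems of [5] are given by
$$\begin{aligned}\text{Dyadic:}&\quad X=(A,B),\quad Y=(B,C),\quad Z=(C,A);\\ \text{Triadic:}&\quad X=(A,C),\quad Y=(B,C),\quad Z=(A+B,C).\end{aligned}$$
Both have joint entropy $3n$ bits and co-information zero. The case $n=1$ of the next result is due to Down and Mediano [2].

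**Theorem 17.** For $n$ independent copies, $\mathcal R$ is zero on the Dyadic system and is $2^n-1$ bits on the Triadic system.

*Proof.* A non-zero term in either sum of (4) requires three points $(x',y,z)$, $(x,y',z)$, $(x,y,z')$ of the support with $x'\ne x$. In the Dyadic system, such points show that $x,y,z$ agree pairwise on their shared components, so $(x,y,z)$ is also in the support. Since $Y,Z$ determine $X$, this gives $x'=x$, a contradiction. Hence $\mathcal R=0$.

In the Triadic system, two points of the support that agree in a coordinate have the same value of $C$. Every contributing atom in the proof of theorem 13 therefore lies within one value of $C$. Each of the $2^n$ values carries the group system of theorem 16, with $q=2^n$, $k=2^n-1$ and probabilities scaled by $2^{-n}$. By homogeneity,
$$\mathcal R=(2^n-1)\left(\log\frac{64}{27}-\log\frac{32}{27}\right)=(2^n-1)\log2 .\qquad∎$$

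## VI. Conclusion

### A. Main contributions

We have determined the alphabet sizes on which the measure of $R_2$ is always non-negative. Beyond entropy and mutual information, they are exactly the binary ones. For three variables we have also found an exact formula and the leading terms of both extremes.

### B. Limitations

Theorem 15 classifies alphabet sizes. It does not classify individual supports inside larger alphabets, and theorem 16 concerns three variables only. We give no coding interpretation of $\mathcal R$. Any such interpretation would have to account for its small positive value on three independent bits.

### C. Implications

The set $R_2$ continues to separate the Dyadic and Triadic systems under repetition. Its measure, however, is not additive over independent systems, and no constant multiple of the joint entropy bounds it from above or below. This restricts its use as an amount of redundancy in the sense of partial information decomposition [8]. For binary variables it does lie between zero and every marginal entropy. The decomposition therefore supports inequalities that sums of the signed contributions of singly generated ideals cannot certify.

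## Appendix: Proofs for results

Write $\eta(x)=-x\log x$ and $\rho(x)=-\log(1-x)/x$. The power series of $\rho$ shows that it is strictly increasing on $(0,1)$.

We also use the following standard observation, obtained by integrating over the level sets of $g$.

**(∗)** If all integrals of $\phi$ over initial segments of an interval are non-negative, then $\int g\phi\ge0$ over that interval for every non-negative, non-increasing $g$ with $g\phi$ integrable.

### Proof of lemma 7

The integrand vanishes when $a=0$ or $b=0$. We express it as the integral of its mixed derivative in $a$ and $b$, apply Fubini's theorem, and substitute $z=e^{-(\alpha+\beta)t}$. This gives
$$J_\kappa(a,b)=\int_0^a\!\!\int_0^b\frac{\kappa}{\alpha+\beta}\left[1-(\kappa-1)\int_0^1|\varphi_\theta(z)|^{\kappa-2}\,\mathrm dz\right]\mathrm d\beta\,\mathrm d\alpha,$$
where $\theta=\alpha/(\alpha+\beta)$ and $\varphi_\theta(z)=z^\theta+z^{1-\theta}-1$. The interchange is justified because $1/(\alpha+\beta)$ is integrable on the rectangle.

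The bracket vanishes for $\kappa=2$. For $\kappa>2$ it is positive provided that, for every $y\in(0,1)$, the set $\{z:|\varphi_\theta(z)|\le y\}$ has length greater than $y$. We prove this for $0<\theta<\frac12$, which suffices by symmetry.

The function $\varphi_\theta$ increases from $-1$ to $1$. Let $\varphi_\theta(z)=y$, and put $u=z^\theta$ and $v=z^{1-\theta}$. Then $u>v$, $u+v=1+y$, and
$$z':=z-y=(1-u)(1-v)>0.$$
It suffices to show that $\varphi_\theta(z')>-y$.

Write $1-v=(z')^{\theta'}$ and $1-u=(z')^{1-\theta'}$, where $\theta'<\frac12$. Then $\varphi_{\theta'}(z')=-y$. As $\varphi_\theta(z')$ is strictly decreasing in $\theta\in(0,\frac12)$, we need $\theta<\theta'$. This is the inequality
$$\frac{\log u}{\log v}<\frac{\log(1-v)}{\log(1-u)},\qquad\text{that is,}\qquad\log u\,\log(1-u)<\log v\,\log(1-v).$$
The function $\log x\,\log(1-x)$ is symmetric about $\frac12$. Its derivative $\rho(1-x)-\rho(x)$ is negative for $x>\frac12$. Since $u>\max(v,1-v)$, the inequality follows. ∎

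### Proof of lemma 9

Let $\alpha=\max a_j$. Then $\alpha(W-\alpha)\ge\alpha\sum b_j\ge V$, so $c\le\alpha$ and
$$d\ge W-\alpha\ge\sum_j b_j .$$
Suppose that $n\ge3$. For $j\le3$ we have $e^{-a_jt_3}+e^{-b_jt_3}\le1$, whence $w_jt_3\ge2\log2$ and $b_jt_3\ge\log2$. The sum $W-\alpha$ omits at most one of $a_1,a_2,a_3$. Therefore $t_3\ge(5\log2)/d>3/d$.

Put $\delta_j=(e^{a_jt}-1)(e^{b_jt}-1)$ and $\delta=(e^{ct}-1)(e^{dt}-1)$, so that $f_j=e^{-w_jt}(1-\delta_j)$. Define
$$t^3N=e^{-Wt}\Big(\delta-\sum_j\delta_j\Big),\qquad E=e^{-Wt}\Big(\prod_j(1-\delta_j)-1+\sum_j\delta_j\Big).$$
These add up to $D$.

*The term $E$.* Telescoping twice gives
$$E=e^{-Wt}\sum_{i<j}\delta_i\delta_j\prod_{k>j}(1-\delta_k).$$
Only indices $k\ge3$ occur in the last product, and their factors lie in $[0,1]$ for $t\le t_3$. Also $e^{-w_jt}\delta_j\le v_jt^2$. This proves statement 2.

*The term $N$.* Let $\xi_j$ be the sum of independent uniform variables on $[0,a_j]$ and $[0,b_j]$, and define $\xi$ likewise from $c,d$. Then $\delta_j=v_jt^2\,\mathbb E e^{t\xi_j}$ and $\delta=Vt^2\,\mathbb Ee^{t\xi}$. Hence
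$$N(t)=\int_0^We^{-(W-x)t}\nu(x)\,\mathrm dx,\qquad\nu(x)=\sum_jv_j\big[\mathbb P(\xi>x)-\mathbb P(\xi_j>x)\big].$$

We claim that $\nu\ge0$. The densities of $\xi_j$ and $\xi$ are $\min(x,a_j,w_j-x)_+/v_j$ and $\min(x,c,W-x)_+/V$.

- On $[0,b_j]$ the first density is $\min(x/v_j,1/b_j)\ge\min(x/V,1/d)$, so it is at least the second.
- On $[b_j,w_j]$ its slope is $-1/v_j$, which is at most the slope of the second.
- Beyond $w_j$ it vanishes.

The difference of the densities thus changes sign at most once, from positive to negative. So $\xi$ stochastically dominates $\xi_j$, proving the claim.

Rescale so that $W=1$. The function $N(t)e^{3dt/4}$ is convex, so it suffices to show that its derivative at zero is non-negative. This amounts to
$$\int x\,\nu(x)\,\mathrm dx\ge\Big(1-\frac{3d}4\Big)\int\nu(x)\,\mathrm dx.\tag{7}$$
We have $\mathbb E\xi_j=w_j/2$ and $\mathbb E\xi_j^2=w_j^2/3-v_j/6$. The first identity gives $2\int\nu=\sum v_j(1-w_j)$, which is the stated value of $2N(0)$. The second, together with $V-v_j\le(1-w_j)^2/4$, gives
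$$2\int x\nu=\sum_jv_j\left[\frac{1-w_j^2}3-\frac{V-v_j}6\right]\ge\sum_jv_j(1-w_j)\frac{7+9w_j}{24}.\tag{8}$$

Next we show that
$$\sum_jv_j(1-w_j)\Big(w_j-4\sum_iv_i\Big)\ge0.\tag{9}$$
With the $w_j$ fixed, the left side is concave in each $v_j\in[0,w_j^2/4]$. It is therefore minimised at a point where $4v_j=w_js_j$ with $s_j\in\{0,w_j\}$. At such a point, four times its value is
$$\sum_jw_js_j(1-s_j)\Big(s_j-\sum_iw_is_i\Big)=\sum_{i<j}w_iw_j(s_i-s_j)^2(1-s_i-s_j)\ge0 .$$

By (8) and (9), $\int x\nu\ge\frac{7+36V}{24}\int\nu$. Finally $V=cd\ge c/2$, so
$$\frac{7+36V}{24}\ge\frac14+\frac{3c}4=1-\frac{3d}4.$$
This proves (7) and statement 1. ∎

### Proof of lemma 10

We use induction on $n$. For $n\le2$, lemma 9 gives $D\ge0$ everywhere.

Let $n\ge3$ and $\tau=t_n$. Let $(c',d')$ and $D'$ be the merger and defect of the first $n-1$ pairs. Then
$$D=f_nD'+\big(f_nf_{c',d'}-f_{c,d}\big).$$
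The bracket is the defect of two pairs, so it is non-negative. On $[s,\tau]$ the function $f_n$ is non-negative and decreasing. The inductive hypothesis and (∗) therefore prove the lemma for $T\le\tau$. It remains to show that $\int_\tau^TD\ge0$ for $T\ge\tau$.

For $t\ge\tau$ put
$$F_j=1+f_j\in(0,1],\qquad F=1+f_{c,d},\qquad U=1-\prod_j(1-F_j),\qquad g_j=e^{-w_jt}.$$
Then $D\ge U-F$, $U\ge F_j$ and $g_j\le F_j^2/4\le\frac14$.

If some $a_j\le c$, then $F_j\ge F$, since also $b_j\le d$, and we are done. Otherwise rescale so that $c=1$ and all $a_j>1$. Then $d=W-1>5$. Also $e^\tau<2$, because $F_n(\tau)=1$. Moreover,
$$\sum_j\big[1-(a_j-1)(b_j-1)\big]=W-V=1 .$$
Each term is less than one, so at least two terms are positive. Call the corresponding indices **good**. A good index satisfies $1/a_j+1/b_j>1$, and in particular $1<a_j<2$.

We show that $U-F$ has positive integral over $[\tau,\infty)$ and negative derivative at each of its zeros in $(\tau,\infty)$. It then changes sign at most once, from positive to negative, and all of its partial integrals are non-negative.

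*Step 1: the total integral.* Let $A_j=\int_\tau^\infty F_j$. With $x=e^{-a_j\tau}$ and $y=e^{-b_j\tau}$, we have $A_j=x/a_j+y/b_j$ and
$$\int_\tau^\infty F_j^2=\frac{x^2}{2a_j}+\frac{2xy}{a_j+b_j}+\frac{y^2}{2b_j}\le\frac{x+y}2\,A_j\le\frac{A_j}2 .$$
For $i\ne j$ we have $U\ge F_i+F_j-F_iF_j\ge F_i+F_j-\frac12(F_i^2+F_j^2)$. Thus
$$\int_\tau^\infty U\ge\frac34(A_i+A_j).\tag{10}$$

For a good index put $\sigma=1/a_j+1/b_j>1$. Jensen's inequality gives $A_j\ge\sigma e^{-2\tau/\sigma}\ge e^{-2\tau}$. For $j=n$ we have $x+y=1$, and the Cauchy–Schwarz inequality gives
$$A_n\ge\frac1{a_nx+b_ny}=\frac{\tau}{\eta(x)+\eta(y)}\ge\frac\tau{\log2}.$$

If $\tau\le\frac12\log2$, apply (10) to two good indices, obtaining the bound $\frac32e^{-2\tau}$. Otherwise apply it to $n$ and a different good index, obtaining $\frac34(\frac12+e^{-2\tau})$. In both cases
$$\int_\tau^\infty U\ge\frac3{2\sqrt2}\,e^{-\tau}.$$
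On the other hand, $e^{-d\tau}=e^\tau\prod_j g_j(\tau)\le e^\tau/64\le e^{-\tau}/16$. Hence
$$\int_\tau^\infty F=e^{-\tau}+\frac{e^{-d\tau}}d\le\frac{81}{80}e^{-\tau}<\int_\tau^\infty U .$$

*Step 2: the zeros.* Suppose that $U(t)=F(t)$ with $t>\tau$. Put $x=e^{-t}$, $y=e^{-dt}$ and
$$\Pi=\prod_j(1-F_j)=1-x-y .$$
For a good index, $x^2<e^{-a_jt}<x$. It follows that
$$1-F_j\le2(1-x),\qquad g_j\le e^{-a_jt}(1-e^{-a_jt})\le2x(1-x).$$
Since $xy=\prod g_j$ and $n\ge3$, we get $y\le(1-x)/8$. Using two good indices for the upper bound,
$$\frac78(1-x)\le\Pi\le4(1-x)^2 .$$
This forces $1-x\ge\frac7{32}$, and so $\Pi\ge\frac{49}{256}>\frac18$.

The bounds $z/(1+z)\le\log(1+z)\le\sqrt z$ give, for $u,v>0$,
$$\frac{2uv}{u+v}\le\eta(u)+\eta(v)-\eta(u+v)\le2\sqrt{uv}.$$
Writing a dot for differentiation in $t$, we obtain
$$-t\dot F_j=\eta(e^{-a_jt})+\eta(e^{-b_jt})\ge\eta(F_j)+\frac{2g_j}{F_j},\qquad -t\dot F\le\eta(F)+2\sqrt{xy}.$$

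The function $\lambda(z)=\rho(1-z)/\rho(z)$ is decreasing and satisfies $\frac{\eta(z)}{1-z}=\lambda(z)\log\frac1{1-z}$. As $F_j\le U$,
$$\sum_j\frac{\eta(F_j)}{1-F_j}\ge\lambda(U)\log\frac1\Pi=\frac{\eta(U)}\Pi .$$
Using $F_j(1-F_j)\le\frac14$ and $xy\le g_1g_2$, we conclude that
$$-t\dot U=\Pi\sum_j\frac{-t\dot F_j}{1-F_j}\ge\eta(U)+8\Pi\sum_jg_j>\eta(F)+g_1+g_2\ge\eta(F)+2\sqrt{xy}\ge-t\dot F .$$
So $U-F$ has negative derivative at $t$, as required. ∎

### Proof of proposition 11

We may assume that all $a_j>0$. Indeed, replacing each pair $(0,b_j)$ with $(\varepsilon,b_j-\varepsilon)$ preserves $W$ and does not increase $d$. We may then let $\varepsilon\to0$ by dominated convergence, since $|D|\le2$ and $D=O(t^2)$ uniformly in $\varepsilon$.

For the first two kernels, $k(t)/t^2$ equals $e^{-at}/t$ and $\int_0^ase^{-st}\,\mathrm ds$ respectively. Both are positive and decreasing, so lemma 10 with $s=0$ and (∗) apply.

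For the third kernel, rescale so that $b=1$. Then $d\le1$, $W\le2$ and $t_3>3$. The function $(t-1)e^{-t}t^{-2}$ is positive and decreasing on $[3,\infty)$. By lemma 10 with $s=3$ and (∗), that interval contributes a non-negative amount.

On $[0,3]$ we use $D=t^3N+E$. By lemma 9, $\tilde N(t)=N(t)e^{3t/4}$ is non-decreasing, so $(t-1)(\tilde N(t)-\tilde N(1))\ge0$ and $\tilde N(1)\ge N(0)$. The contribution of $t^3N$ is therefore at least
$$\tilde N(1)\int_0^3t(t-1)e^{-7t/4}\,\mathrm dt=\tilde N(1)\,\frac{16-1864\,e^{-21/4}}{343}\ge0.018\,N(0).$$

The term $E$ contributes negatively only on $[0,1]$. The size of that loss is at most
$$\sum_{i<j}v_iv_j\int_0^1t^2(1-t)e^{-t}\,\mathrm dt=\Big(\frac{11}e-4\Big)\sum_{i<j}v_iv_j\le0.047\sum_{i<j}v_iv_j .$$
Since $w_j^2\ge4v_j$ and $w_i+w_j\le2$,
$$2N(0)=\sum_{i<j}(v_iw_j+v_jw_i)\ge\sum_{i<j}4v_iv_j\Big(\frac1{w_i}+\frac1{w_j}\Big)\ge8\sum_{i<j}v_iv_j .$$
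The loss is thus at most $0.012\,N(0)$, which the contribution of $t^3N$ covers. ∎
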